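\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,pifont}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\bE}{\mathbb E}
\newcommand{\pa}{\partial}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\tick}{\ding{52}}
\newcommand{\cross}{\ding{56}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{The minimax gain from local variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor may be redundant on part of the domain and relevant elsewhere. We ask how much accuracy can be gained from this when only the volumes of the regions involved are restricted. For a regression function of $d$ variables with smoothness $\beta>1$, we bound the minimax risk in terms of the distribution of the number of locally relevant variables. The bounds agree, up to a power of the logarithm of the gain, for every such distribution when $\beta\ge d$, when $d=2$, and when $\beta=2$ and $d=3$. In any dimension they agree for constraints on the lower part of the distribution. A single estimator attains them and matches the worst-case risk of an oracle who knows the relevant variables at every point. Matching this oracle for each configuration separately is shown to be impossible. The improvement factor of Miller and Hall turns out to have the optimal exponent for two predictors, and to be unattainable uniformly for three or more.
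\end{abstract}

\section{Introduction}

Write $\phi_k=n^{-2\beta/(2\beta+k)}$. A regression function of $d$ predictors with smoothness $\beta$ can be estimated from $n$ observations with squared error of order $\phi_d$, and no better (Stone, 1982). If only $s$ of the predictors matter anywhere, the error falls to $\phi_s$. Miller and Hall (2010) drew attention to the ground between these cases, where each predictor matters in some places but not in others. Their algorithm, LABAVS, stretches a local regression window along the directions that are redundant nearby. They concluded that it improves on global variable selection by a factor $M<1$, which reflects how much of the domain carries redundant variables.

That conclusion concerns one estimator and one fixed function, and it sets aside a neighbourhood of the points at which the relevant variables change. It leaves open the question that motivates the method: how much can any estimator gain from local redundancy?

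Suppose, for instance, that at most $s$ variables are relevant at each point outside an exceptional set of volume $v$. One might expect an error of $\phi_s+v\phi_d$, with each region contributing in proportion to its size. In general this is wrong. The exceptional set can be a thin scaffold spread through the domain, on which many low-dimensional pieces are joined independently of one another. We show that the minimax risk is instead, up to logarithms,
\begin{equation}\label{eq:head}
\phi_s+v^{\kappa}\phi_d,\qquad
\kappa=\min\Big\{1,\frac{2\gamma d}{2\beta+d}\Big\},\qquad
\gamma=\begin{cases}\beta/(s+1),&\beta\ge s+1,\\ (\beta-1)/s,&\beta<s+1.\end{cases}
\end{equation}
The lower bound holds for all $\beta>1$ and $s<d$. The upper bound is proved, in every dimension, when $\beta\ge s+1$, when $s=1$, and when $\beta=s=2$. In the remaining cases we obtain a positive power of $v$ but not a matching one. Formula (\ref{eq:head}) is a special case of a result that accounts for the whole distribution of the number of relevant variables. Nothing is assumed about the number, shape or regularity of the regions.

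We also examine the local counterpart of the nonparametric oracle property. Consider an oracle who is told the relevant variables at every point. Wherever our bounds agree, this knowledge is worth at most a logarithmic factor in the worst case over regions of given volumes. For particular regions it is worth a power of $n$.

Section 2 describes the model, the estimator and the example from which the rate arises. Section 3 states the results and Section 4 evaluates them for twice differentiable functions. Proofs are in the appendix.

Global variable selection in local regression was studied by Lafferty and Wasserman (2008) and Bertin and Lecu\'e (2008). Minimax rates under global sparsity or low interaction order are given by Dalalyan et al.\ (2014) and Yang and Tokdar (2015). The closest statistical work is that of Kohler et al.\ (2022) and Xu et al.\ (2026), discussed in Section~\ref{se:compare}. On the analytic side, Goldman and Merlet (2019) control the mixed derivative of a function of two groups of variables by an energy that penalises simultaneous oscillation. Our Lemmas \ref{lm:smooth} and \ref{lm:slab} are in the same spirit, with a volume in place of the energy. The principle that a smooth function with many zeros is small is classical; see Yomdin (2020). The estimator combines standard ingredients: tensor product differences (Smolyak, 1963; Neumann, 2000), the ideal risk of Donoho and Johnstone (1994), and complexity regularisation (Barron, 1991).

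\section{Model and Methodology}

\subsection{Model and definitions}

We observe $n$ independent pairs $(X_i,Y_i)$ with $Y_i=g(X_i)+\epsilon_i$. The errors are $N(0,\sigma^2)$ and independent of the predictors. The predictors have a density $f$ on $[0,1]^d$, $d\ge2$, which is bounded away from zero and infinity. The risk of an estimator $\hat g$ is $\bE\|\hat g-g\|^2$, where $\|u\|^2=\int u^2f$, and $\cR_n(\cF)$ is the minimax risk over a class $\cF$.

Fix $\beta>1$ and $L>0$, and put $p=\lceil\beta\rceil-1$. The class $\Sigma$ consists of the functions whose partial derivatives of orders $0,\dots,p$ are continuous and bounded by $L$, those of order $p$ being H\"older continuous with exponent $\beta-p$ and constant $L$. As in Miller and Hall (2010), the relevant variables at $x$, and their number, are
\[
\cA_g^+(x)=\{j:\pa_jg(x)\ne0\},\qquad d'_g(x)=\#\cA_g^+(x).
\]
We call $\cA_g^+$ the \emph{relevance map} of $g$. Let $|\cdot|$ denote Lebesgue measure. For a \emph{profile} ${\bf v}=(v_1,\dots,v_d)$ with $1\ge v_1\ge\dots\ge v_d\ge0$, define
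\[
\cG({\bf v})=\big\{g\in\Sigma:\ |\{x:d_g'(x)\ge j\}|\le v_j\ \text{ for } j=1,\dots,d\big\}.
\]
We write $\cG_{s,v}$ for this class when $v_j=1$ for $j\le s$ and $v_j=v$ for $j>s$.

\subsection{The estimator}

The estimator is a sum of polynomials supported on rectangles of all dyadic shapes. A long side plays the part of an extended bandwidth. Choose an integer $r\ge\beta$ and a constant $\tau\ge\max(4\sigma^2,2L^2)$.

\begin{enumerate}
\item For each $\nu\in\{0,1,\dots\}^d$, partition the cube into rectangles with sides $h_j=\min(1,2^{1-\nu_j})$. These are the rectangles of \emph{shape} $\nu$.
\item Rescale each rectangle $R$ to the unit cube and bisect all its sides. Attach to $R$ the $(2r)^d$ functions that vanish outside one of the $2^d$ pieces and equal, on that piece, a monomial of degree less than $r$ in each variable. The shapes $\nu\in\{0,\dots,J\}^d$ give a list of $N_J=(2r)^d2^{Jd}$ functions $b$, with rectangles $R_b$.
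\item For $J\ge0$ and $z\in\mathbb Z^{N_J}$, form the candidate $t$ by truncating $\sum_bz_b(n|R_b|)^{-1/2}b$ to $[-L,L]$. If $z$ has $N\ge1$ nonzero entries, set
\[
\pen(t)=3N\log(eN_J/N)+3\textstyle\sum_b\log(1+|z_b|).
\]
The candidate with $z=0$ is listed once, with penalty zero.
\item Let $\hat g$ minimise $\sum_i\{Y_i-t(X_i)\}^2+\tau\pen(t)$ over all candidates.
\end{enumerate}

The minimum exists because only finitely many candidates have penalty below a given level. Throughout, the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,\beta,L,\sigma,r,\tau$ and the bounds on $f$, but not on $n$ or ${\bf v}$.

\subsection{A motivating example}\label{se:eg}

Take a rectangle in the first $k$ variables, with sides $h_1\le\dots\le h_k$. Build on it a flat-topped pyramid whose faces rise over a distance $\ell$, and round the creases over a width $w\le\ell$. Smoothness permits a slope of order $w^{\beta-1}$, so the height is of order $\ell w^{\beta-1}$. One variable is relevant on each face, and $j$ variables are relevant only where $j$ faces meet. This happens on a fraction of order $\ell w^{j-1}/(h_1\cdots h_j)$ of the rectangle. The profile therefore allows pyramids on a fraction
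\[
\rho=\min\Big\{1,\ \min_{1\le j\le k}\frac{v_j\,h_1\cdots h_j}{\ell w^{j-1}}\Big\}
\]
of the domain. Each may point up or down, which suggests the rate
\begin{equation}\label{eq:psi}
\psi_n({\bf v})=\max\Big[\frac1n,\ \sup\ \rho\,\min\Big\{(\ell w^{\beta-1})^2,\ \frac1{n\,h_1\cdots h_k}\Big\}\Big],
\end{equation}
the supremum being over $1\le k\le d$ and $0<w\le\ell\le h_1\le\dots\le h_k\le1$. For each $k$ this is a linear programme in the logarithms of the lengths. Always $1/n\le\psi_n({\bf v})\le\phi_d$. The main work of the paper is to show that no other configuration is appreciably harder.

\subsection{Further remarks}

\begin{enumerate}
\item The estimator does not use ${\bf v}$ or $f$, and it requires only an upper bound for $\beta$. Its purpose is to establish what accuracy is possible; we do not claim that Step 4 can be carried out quickly.
\item Multiplying ${\bf v}$ by a constant changes $\psi_n({\bf v})$ by at most that factor. The rates are therefore the same if the profile bounds the probabilities $P\{d'_g(X)\ge j\}$.
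\item The dimension is fixed, but the profile may vary with $n$ in any way. Nonzero partial derivatives may be arbitrarily small.
\end{enumerate}

\subsection{Comparison with other models of local sparsity}\label{se:compare}

Kohler et al.\ (2022) consider functions built from $s$-variable pieces on polytopes, joined across a transition zone of probability $O(1/n)$. They show that neural networks attain $\phi_s$, up to logarithms and a factor that grows with the numbers of polytopes and faces. Xu et al.\ (2026), extending Jeong and Ro\v ckov\'a (2023), study trees for piecewise smooth functions whose relevant variables differ between the cells of a partition. In these models the complexity of the partition is controlled by assumption. Here it is unrestricted, and the control has to be deduced from global smoothness. The models are thus not nested. Table~\ref{tab:comp} summarises the differences.

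\begin{table}[htbp]\centering\small
\caption{Results on locally redundant variables\label{tab:comp}}
\begin{tabular}{|l|c|c|c|c|}\hline
&LABAVS&Kohler et al.&Xu et al.&This paper\\\hline
Risk bound uniform over a class&\cross&\tick&\tick&\tick\\\hline
Uniform over arbitrary regions&\cross&\cross&\cross&\tick\\\hline
Minimax exponent of the exceptional volume&\cross&\cross&\cross&\tick\\\hline
Global smoothness not required&\cross&\tick&\tick&\cross\\\hline
\end{tabular}
\end{table}

\section{Theoretical properties}

Miller and Hall compare their estimator with an oracle who knows which variables are redundant everywhere. The natural benchmark for local selection is better informed.

\begin{defn}
For $g_0\in\Sigma$ let $\cF(g_0)=\{g\in\Sigma:\cA_g^+(x)\subset\cA_{g_0}^+(x)\text{ for all }x\}$. The \emph{local oracle risk} at $g_0$ is $\cR_n\{\cF(g_0)\}$.
\end{defn}

If $g_0\in\cG({\bf v})$ then $\cF(g_0)\subset\cG({\bf v})$. Our lower bound applies even to the local oracle.

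\begin{thm}\label{th:lower}
For every $\beta>1$, $n$ and ${\bf v}$ there is a $g_0\in\cG({\bf v})$ such that
\[
\cR_n\{\cG({\bf v})\}\ge\cR_n\{\cF(g_0)\}\gtrsim\psi_n({\bf v}).
\]
\end{thm}

The upper bound makes full use of the first $K$ entries of the profile, where
\[
K=2\ \text{ if }1<\beta<2,\qquad K=3\ \text{ if }\beta=2,\qquad K=\lfloor\beta\rfloor\ \text{ if }\beta>2.
\]

\begin{thm}\label{th:upper}
Suppose that $d\le K$, or that $v_j=v_K$ for all $j>K$. Then
\[
\sup_{g\in\cG({\bf v})}\bE\|\hat g-g\|^2\lesssim\psi_n({\bf v})\,\log^{2d+2}\{e+\phi_d/\psi_n({\bf v})\}.
\]
\end{thm}

The logarithm involves only the gain $\phi_d/\psi_n({\bf v})$. This matters because the gain stays bounded for a fixed positive profile, and a factor $\log n$ would conceal it. Together the theorems show that $\hat g$ matches the largest local oracle risk in $\cG({\bf v})$ up to this logarithm, with the loss measured on the whole domain. For a general profile one may apply Theorem~\ref{th:upper} after raising $v_{K+1},\dots,v_d$ to $v_K$.

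\begin{cor}\label{cor}
Let $0\le s<d$ and $0\le v\le1$, and define $\kappa$ by (\ref{eq:head}). For every $\beta>1$,
\[
\cR_n(\cG_{s,v})\gtrsim\phi_s+v^\kappa\phi_d .
\]
If $\beta\ge s+1$, or $s=1$, or $\beta=s=2$, then
\[
\sup_{g\in\cG_{s,v}}\bE\|\hat g-g\|^2\lesssim\phi_s\log^{2d+2}(en)+v^\kappa\log^{2d+2}(e/v)\,\phi_d ,
\]
the last term being zero when $v=0$.
\end{cor}

The three forms of $\kappa$ correspond to three least favourable configurations. When $\kappa=1$, the exceptional volume is best spent on a solid region that carries a fully $d$-dimensional function. Otherwise it is spread through the domain, along the edges of low steps ($\ell=w$) if $\beta\ge s+1$, and along the creases of pyramids ($\ell\asymp h_1$) if $\beta<s+1$.

The corollary can be compared with the factor $M$ of Miller and Hall, for which $\beta=2$. Take a uniform design, and suppose that all $d$ variables are relevant on a set of volume $v$. Their shrunken bandwidth $h'$ satisfies $(h'/h)^4=M\,\bE d_g'(X)/d$, and their variance ratio is, to first order, $M=v(h/h')^d$. Solving gives $M\asymp v^{4/(4+d)}$ when $\bE d_g'(X)\asymp1$. For $d=2$ this is exactly the exponent $\kappa=2/3$ of $\cG_{1,v}$. For $d\ge3$, the class $\cG_{d-1,v}$ has
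\[
\kappa=\frac{2d}{(d-1)(4+d)}<\frac4{4+d},
\]
so no estimator can deliver the factor $M$ uniformly.

We do not know whether the exponent $\kappa$ is sharp when $s\ge2$ and $\beta<s+1$, except for $\beta=s=2$. The next result shows that the gain is nevertheless always a power of $v$.

\begin{thm}\label{th:poly}
For every $\beta>1$ and $1\le s<d$ there is a $\kappa_0=\kappa_0(\beta,s,d)>0$ such that
\[
\sup_{g\in\cG_{s,v}}\bE\|\hat g-g\|^2\lesssim\phi_s\log^{2d+2}(en)+v^{\kappa_0}\phi_d .
\]
\end{thm}

Since $\kappa\to0$ as $\beta\downarrow1$, the power necessarily disappears in that limit. Finally, the comparison with the local oracle cannot be made one relevance map at a time.

\begin{thm}\label{th:map}
Let $\mu=d/\{2\beta(d+1)+d\}$. For every $n$ and every estimator $\tilde g$ there is a $g\in\Sigma$ such that
\[
\cR_n\{\cF(g)\}\lesssim n^{-1}\qquad\text{and}\qquad\bE\|\tilde g-g\|^2\gtrsim n^{-1+\mu}.
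\]
\end{thm}

\section{Numerical values of the rates}

Here $\beta=2$, the smoothness associated with local linear regression.

\medskip\noindent{\bf Example 1:} By Corollary~\ref{cor}, the $s$-dimensional rate survives, up to logarithms, precisely as far as $v=n^{-\zeta}$, where $\zeta=4(d-s)/\{\kappa(4+s)(4+d)\}$. Table~\ref{tab:exp} lists some values. With two predictors, for instance, an arbitrary exceptional set of area $n^{-1/5}$ is compatible with the univariate rate.

\begin{table}[htbp]\centering
\caption{The exponents $(\kappa,\zeta)$ for $\beta=2$\label{tab:exp}}
\begin{tabular}{lcccc}\hline
&$d=2$&$d=3$&$d=4$&$d=6$\\\hline
$s=1$&$(2/3,\,1/5)$&$(6/7,\,4/15)$&$(1,\,3/10)$&$(1,\,2/5)$\\
$s=2$&&$(3/7,\,2/9)$&$(1/2,\,1/3)$&$(3/5,\,4/9)$\\\hline
\end{tabular}
\end{table}

\noindent{\bf Example 2:} For $d=2$ and a general profile,
\[
\psi_n(v_1,v_2)\asymp n^{-1}+(v_1/n)^{4/5}+\{v_2\min(v_2,v_1^2)\}^{1/3}n^{-2/3}.
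\]
The middle term comes from $k=1$ in (\ref{eq:psi}). For $k=2$ it is best to take $\ell=w$ and $h_1=h_2=w/u$ for some $u\le1$. Optimising over $w$ leaves $n^{-2/3}u^{4/3}\min(1,v_1/u,v_2/u^2)$, whose maximum is the last term. Thus a large region on which $g$ is flat reduces even the two-dimensional part of the error.

\appendix
\section{Technical details}

For a box $Q\subset\mathbb R^j$, let $\Delta_QG$ be the mixed difference of $G$, that is, the alternating sum of its values at the vertices. It is additive when $Q$ is subdivided, and equals $\int_Q\pa_1\cdots\pa_jG$ when this weak derivative is bounded. A \emph{section} is a function obtained from a member of $\Sigma$ by fixing some coordinates, possibly none, and restricting the others to a box. For a section $G$ of $j$ variables put
\[
E(G)=\{x:\pa_1G(x)\cdots\pa_jG(x)\ne0\}.
\]
A Lipschitz function has zero gradient almost everywhere on its zero set (Evans and Gariepy, 1992, Section 3.1). Applying this repeatedly, we find that
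\begin{equation}\label{eq:flat}
\text{at almost every zero of $\pa_iG$, all derivatives of $\pa_iG$ of order at most $\beta-1$ vanish.}
\end{equation}

The first three lemmas bound mixed differences when $E(G)$ is small.

\begin{lmm}\label{lm:smooth}
Let $G$ be a section of $j\le\beta$ variables on a box $B$ with shortest side $h$. If $|E(G)|\le h^j/2$, then $|\Delta_QG|\lesssim|E(G)|^{\beta/j}$ for every box $Q\subset B$.
\end{lmm}

\pf{Proof} Write $E=E(G)$. The derivative $H=\pa_1\cdots\pa_jG$ is bounded, and by (\ref{eq:flat}) it vanishes almost everywhere outside $E$. This suffices if $j=\beta$ or $|E|=0$. Otherwise, each $x\in B$ lies in a subcube of $B$ of volume $2|E|$. By (\ref{eq:flat}), that cube contains a point at which the Taylor polynomial of $H$ of degree $p-j$ is zero. Hence $|H(x)|\lesssim|E|^{(\beta-j)/j}$, and we integrate over $E$. \done

When there are more than $\beta$ variables, the mixed derivative need not be a function, and the pyramids of Section~\ref{se:eg} show that Lemma~\ref{lm:smooth} fails. The substitute is obtained by thresholding one partial derivative before differencing in the other directions.

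\begin{lmm}\label{lm:slab}
Suppose that $m=2$ and $1<\beta<2$, or that $m=3$ and $\beta=2$. Let $G$ be a section on $I\times Q$, where $I$ is an interval and $Q\subset\mathbb R^{m-1}$ is a box. Put $u=\pa_1G$ and $e_*=\sum_y|\{x\in I:u(x,y)\ne0\}|$, the sum being over the vertices of $Q$. Then, for $0<w\le|I|$,
\[
\int_I|\Delta_Qu(x,\cdot)|\,dx\lesssim e_*w^{\beta-1}+w^{\beta-m}|E(G)|.
\]
\end{lmm}

\pf{Proof} After changing $w$ by a factor of at most two, we may partition $I$ into intervals $T$ of length $w$. Put $E_T=E(G)\cap(T\times Q)$. We show that
\begin{equation}\label{eq:slab}
|\Delta_Qu(x,\cdot)|\lesssim w^{\beta-1}+w^{\beta-1-m}|E_T|\qquad\text{for all }x\in T.
\end{equation}
The left side vanishes outside a subset of $I$ of measure at most $e_*$, so the lemma follows by integration.

Let $m=2$. Choose $x'$ in the first third of $T$ and $x''$ in the last third, such that the slices of $E_T$ at $x'$ and at $x''$ each have length at most $3|E_T|/w$. The quotient
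\[
q(y)=\{G(x'',y)-G(x',y)\}/(x''-x')
\]
satisfies $|q(y)-u(x,y)|\le Lw^{\beta-1}$ for all $x\in T$, and $|q'|\lesssim w^{\beta-2}$. Suppose that $|q(y)|>Lw^{\beta-1}$. Then $u(x',y)$ and $u(x'',y)$ are both nonzero, so $q'(y)=0$ unless $y$ belongs to one of the two slices. The total variation of $\operatorname{sign}(q)(|q|-Lw^{\beta-1})_+$ is therefore $O(w^{\beta-3}|E_T|)$. This function is within $2Lw^{\beta-1}$ of $u(x,\cdot)$, which proves (\ref{eq:slab}).

Now let $m=3$ and $\beta=2$. Take a smooth function $\xi$ that vanishes on $[-w,w]$, with $|\xi(t)-t|\lesssim w$, $|\xi'|\lesssim1$ and $|\xi''|\lesssim1/w$. Take a smooth probability density $\eta$ supported in the interior of $T$, with $\eta\lesssim1/w$ and $|\eta'|\lesssim1/w^2$. With subscripts denoting partial derivatives,
\begin{equation}\label{eq:parts}
\int_T\eta(x)\,\Delta_Q\xi\{u(x,\cdot)\}\,dx=\int_{T\times Q}\big\{\eta\,\xi''(u)(G_{12}G_{13}-G_{11}G_{23})-\eta'\xi'(u)G_{23}\big\}.
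\end{equation}
For smooth $G$ this follows by expanding $\pa_2\pa_3\xi(u)$ and integrating the term $\eta\,\xi'(u)G_{123}$ by parts in the first variable. No third derivatives remain. The identity therefore extends to our $G$ by smooth approximation, with first derivatives converging uniformly and second derivatives in $L^2$.

The integrand on the right is zero where $G_1=0$. By (\ref{eq:flat}) it is also zero almost everywhere on $\{G_2=0\}$ and on $\{G_3=0\}$. It is $O(w^{-2})$ on the remaining set $E_T$, so (\ref{eq:parts}) is $O(w^{-2}|E_T|)$. Since $u$ is Lipschitz, the left side is within $O(w)$ of $\Delta_Qu(x,\cdot)$ for each $x\in T$. This proves (\ref{eq:slab}). \done

The next lemma is cruder, but holds for all $\beta>1$. It is used only for Theorem~\ref{th:poly}.

\begin{lmm}\label{lm:match}
For each $m$ there is a $\chi\in(0,1]$ with the following property. If $G$ is a section on an $m$-dimensional cube $B$ of side $h$, and $\theta=|E(G)|/h^m\le1/2$, then $|\Delta_QG|\lesssim h^\beta\theta^\chi$ for every box $Q\subset B$.
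\end{lmm}

\pf{Proof} Put $\alpha=\min(1,\beta-1)$. Let $W(H,Q)$ be the supremum of $|\Delta_Q\xi(H)|$ over 1-Lipschitz functions $\xi$. By Kantorovich duality, $W(H,Q)$ is the minimum of $\sum_y|H(y)-H(\pi y)|$ over bijections $\pi$ from the even vertices of $Q$ to the odd ones. We first prove a claim by induction on $j$.

\smallskip\noindent\emph{Claim.} There is a $\chi_j\in(0,1]$ such that the following holds. Let $H$ be defined on a box $Q\subset[0,1]^j$, with gradient of $\alpha$-H\"older norm $O(1)$. If $\min_i|\pa_iH|\le t$ everywhere, where $0<t\le1$, then $W(H,Q)\lesssim t^{\chi_j}$.

\smallskip For $j=1$ take $\chi_1=1$. For $j>1$ write $Q=I\times Q'$ and $u=\pa_1H$, and put
\[
T=t^{\chi_{j-1}\alpha^2/(2j)}\ge t,\qquad\delta=c\,t^{\chi_{j-1}/2}\le c\,T^{1/\alpha},
\]
where $c$ is a small constant. We show that $|\Delta_QH|\lesssim T$. This is clear if $|I|\le T$. Otherwise fix $x\in I$, and an interval $I'\subset I$ of length $\delta$ containing $x$. Subdivide $Q'$ into $O(T^{-(j-1)/\alpha})$ boxes $Q''$ of diameter at most $cT^{1/\alpha}$. Let $u_T=\operatorname{sign}(u)(|u|-2T)_+$.

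If $u_T(x,\cdot)$ is not identically zero on $Q''$, then $|u|>t$ throughout $I'\times Q''$. The induction hypothesis then applies to $H(x',\cdot)$ on $Q''$, for each $x'\in I'$. Among $(2^{j-2})!+1$ equally spaced points spanning $I'$, two have the same optimal bijection. The difference quotient $q$ of $H$ between these two points has $W(q,Q'')\lesssim t^{\chi_{j-1}}/\delta$, and is within $O(\delta^\alpha)$ of $u(x,\cdot)$. Consequently
\[
|\Delta_{Q''}u_T(x,\cdot)|\le W\{u(x,\cdot),Q''\}\lesssim\delta^\alpha+t^{\chi_{j-1}}/\delta\lesssim T^{j/\alpha}.
\]
Sum over $Q''$, use $|u-u_T|\le2T$, and integrate over $x$. This gives $|\Delta_QH|\lesssim T$.

Given a 1-Lipschitz $\xi$, let $\tilde\xi$ be its mollification at scale $T^{1/2}$. The function $T^{1/2}\tilde\xi(H)$ satisfies the hypotheses of the claim, so $|\Delta_Q\tilde\xi(H)|\lesssim T^{1/2}$. Also $|\xi-\tilde\xi|\lesssim T^{1/2}$. Thus $W(H,Q)\lesssim T^{1/2}$, which completes the induction.

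To deduce the lemma, rescale $B$ to the unit cube and divide $G$ by $h^\beta$. This preserves the H\"older constant of the derivatives of order $p$. Let $F$ be the set of $i$ for which $\{\pa_iG=0\}$ has positive measure. For $i\in F$, (\ref{eq:flat}) gives a point at which the Taylor polynomial of $\pa_iG$ vanishes, so $\pa_iG$ has $\alpha$-H\"older norm $O(1)$. The zero sets with $i\in F$ cover all but a volume $\theta$ of the cube. Every point is thus within $O(\theta^{1/m})$ of one of them, and $\min_{i\in F}|\pa_iG|\lesssim\theta^{\alpha/m}$ everywhere. Apply the claim to a constant multiple of $G$, in the variables indexed by $F$, with the others fixed at the endpoints of the sides of $Q$. The case $\theta=0$ follows by letting $t\downarrow0$. \done

We next expand $g$ in the functions used by the estimator. Random interpolation nodes ensure that the sections involved are typical; they appear only in the proofs.

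Let $U_1,\dots,U_d$ be independent and uniform on $[0,1)$. In coordinate $j$, let $P_i$ denote interpolation on each dyadic interval of length $2^{-i}$ by a polynomial of degree less than $r$, at the relative positions $(q+U_j)/r$, $q=0,\dots,r-1$. Put $D_0=P_0$ and $D_i=P_i-P_{i-1}$. On a dyadic interval of length $h=\min(1,2^{1-i})$, each value of $D_ig$ is a linear combination, with bounded coefficients, of the values of $g$ at no more than $3r$ \emph{nodes} in that interval. Each node has density at most $2r/h$. For $i\ge1$, $D_i$ annihilates polynomials of degree less than $r$.

Let $D_\nu=D_{\nu_1}\otimes\dots\otimes D_{\nu_d}$. For a rectangle $R$ of shape $\nu$, put $A_R=\sup_R|D_\nu g|$. On $R$, $D_\nu g$ is a combination of the functions attached to $R$, with coefficients $O(A_R)$. When considering a single shape, we relabel the coordinates so that $h_1\le\dots\le h_d$ and so that $\nu_j\ge1$ exactly for $j\le k$. Taylor expansion in the first variable, or boundedness if $k=0$, gives
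\begin{equation}\label{eq:triv}
A_R\lesssim h_1^\beta.
\end{equation}
Define the ideal risk of the shape by
\[
B_\nu=\bE_U\sum_R|R|\min\{A_R^2,(n|R|)^{-1}\}.
\]

\begin{lmm}\label{lm:risk}
Let $g\in\Sigma$, $1/n\le\psi\le2\phi_d$ and $\lambda=\log(e+\phi_d/\psi)$. If $B_\nu\lesssim\psi\log^2(e+h_1^\beta\psi^{-1/2})$ for every shape, then $\bE\|\hat g-g\|^2\lesssim\psi\lambda^{2d+2}$.
\end{lmm}

\pf{Proof} We begin with the usual oracle inequality. Since $\binom{N_J}N\le(eN_J/N)^N$ and $\sum_{z\ne0}(1+|z|)^{-3}\le1$,
\[
\sum_te^{-\pen(t)}\le1+\sum_JN_J(eN_J)^{-2}\le2.
\]
Put $Z_i(t)=\{Y_i-t(X_i)\}^2-\epsilon_i^2$ and $S(t)=\sum_iZ_i(t)$. If $x=(t-g)^2(X_i)$, then $x\le2\tau$ and
\[
\bE(e^{-Z_i(t)/\tau}\mid X_i)=e^{-x/\tau+2\sigma^2x/\tau^2}\le e^{-x/(2\tau)}\le1-x/(4\tau).
\]
Hence $\bE\sum_t\exp\{n\|t-g\|^2/(4\tau)-S(t)/\tau-\pen(t)\}\le2$. Keep only the term $t=\hat g$, use its minimising property, and apply Jensen's inequality. For every candidate $t$ this gives
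\begin{equation}\label{eq:oracle}
\bE\|\hat g-g\|^2\le4\|t-g\|^2+4\tau\{\pen(t)+\log2\}/n.
\end{equation}

Choose $J\ge0$ with $2^{-J\beta}\asymp\psi^{1/2}$, and put $\Lambda=N_J/(n\psi)\asymp(\phi_d/\psi)^{1+d/(2\beta)}$. The sum of $D_\nu g$ over $\nu\in\{0,\dots,J\}^d$ is $(P_J\otimes\dots\otimes P_J)g$, which is uniformly within $O(\psi^{1/2})$ of $g$. For such a shape let $i=\sum_j(J-\nu_j)$. At most $(1+i)^{d-1}$ shapes share a value of $i$. Each has $1/|R|\asymp n\psi\Lambda2^{-i}$ and $h_1^\beta\lesssim2^{i\beta}\psi^{1/2}$. Therefore $B_\nu\lesssim\psi\min\{(1+i)^2,\Lambda2^{-i}\}$, and
\begin{equation}\label{eq:sums}
\sum_\nu B_\nu^{1/2}\lesssim\psi^{1/2}\lambda^{d+1},\qquad\sum_\nu(\lambda+i)B_\nu\lesssim\psi\lambda^{d+3}.
\end{equation}

Round each coefficient of $D_\nu g$ on $R$ to the nearest multiple of $(n|R|)^{-1/2}$, and let $t$ be the resulting candidate. The rounding error on $R$ is $O[\min\{A_R,(n|R|)^{-1/2}\}]$. Truncation cannot increase the error, so Minkowski's inequality and (\ref{eq:sums}) give $\bE_U\|t-g\|^2\lesssim\psi\lambda^{2d+2}$.

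An entry $z_b$ is nonzero only if $A_{R}\gtrsim(n|R|)^{-1/2}$ for $R=R_b$. Shape $\nu$ thus contributes $O(nB_\nu)$ nonzero entries in expectation. Each satisfies $|z_b|\lesssim h_1^\beta(n|R|)^{1/2}\lesssim2^{i(\beta+1/2)}$. Moreover
\[
N\log(eN_J/N)=N\log\Lambda+N\log(en\psi/N)\le N\log\Lambda+n\psi .
\]
By (\ref{eq:sums}), $\bE_U\pen(t)\lesssim n\psi\lambda^{d+3}$. Averaging (\ref{eq:oracle}) over $U$ finishes the proof. \done

The lower bounds use the following form of Assouad's lemma (Tsybakov, 2009, Section 2.7). Let functions $g_\omega$ be indexed by $N$ binary digits, and let $S_1,\dots,S_N$ be disjoint sets. Suppose that on $S_i$ the function depends only on digit $i$, its two versions being at squared $L^2(S_i)$ distance at least $\delta^2$. Suppose also that changing one digit changes $g_\omega$ by $O(1/n)$ in squared $L^2$ norm. Then every estimator has risk $\gtrsim N\delta^2$ at some $g_\omega$. Below, $\varphi_w$ is a fixed smooth probability density, rescaled to have support in the cube of side $w$ centred at the origin.

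\pf{Proof of Theorem~\ref{th:lower}} Taking $g_0=0$, for which $\cF(g_0)$ consists of constants, gives the bound $1/n$. Now choose parameters that attain at least half of the supremum in (\ref{eq:psi}). Dividing $\ell$ and $w$ by 8 costs only a constant factor, so assume that $8\ell\le h_1$. Put $a=\ell w^{\beta-1}$, $V=h_1\cdots h_k$ and $N=\lfloor c_1\rho/V\rfloor$, with $c_1\le2^{-d}$ small. If $N=0$, the supremum is $O(1/n)$ and we are done. Otherwise choose $N$ non-overlapping rectangles in $[0,1]^k$ with sides $h_1,\dots,h_k$.

For $x$ in one of these rectangles $R$, let $\delta_j(x)$ be the distance from $x_j$ to the nearer end of the $j$th side. Put
\[
F_R(x)=\min\big[\ell,\{\min_j\delta_j(x)-\ell\}_+\big]\ \text{ on }R,\qquad F_R=0\ \text{ elsewhere}.
\]
For signs $\omega_R=\pm1$, and with $\vartheta=\min\{1,(na^2V)^{-1/2}\}$, define
\[
g_\omega=c\,\vartheta\,w^{\beta-1}\Big(\sum_R\omega_RF_R\Big)*\varphi_w,
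\]
regarded as a function on $[0,1]^d$. The sum is 1-Lipschitz, so derivatives of $g_\omega$ of order $q\ge1$ are $O(cw^{\beta-q})$. Interpolating between orders $p$ and $p+1$ shows that $g_\omega\in\Sigma$ for small $c$. The smoothed terms have disjoint supports, so all the $g_\omega$ have the same relevance map.

If variable $i$ is relevant at $x\in R$, then some $x'$ with $\|x'-x\|_\infty\le w/2$ has $\delta_i(x')=\min_j\delta_j(x')\le2\ell$. Hence $\delta_i(x)\le3\ell$, and $\delta_i(x)\le\delta_j(x)+w$ for all $j$. Where $j$ given variables are all relevant, their distances are therefore at most $3\ell$ and within $w$ of one another. This occurs on a fraction $O\{\ell w^{j-1}/(h_1\cdots h_j)\}$ of $R$. Since $NV\le c_1\rho$, we have $g_\omega\in\cG({\bf v})$ for small $c_1$.

Finally, $|g_\omega|\le c\vartheta a$, with equality where $\min_j\delta_j\ge3\ell$, which is at least a fraction $4^{-k}$ of each rectangle. As $n\vartheta^2a^2V\le1$, Assouad's lemma gives a risk $\gtrsim NV\vartheta^2a^2\asymp\rho\min\{a^2,(nV)^{-1}\}$. Take $g_0$ to be any of the $g_\omega$. \done

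\pf{Proof of Theorem~\ref{th:upper}} Let $g\in\cG({\bf v})$. We verify the hypothesis of Lemma~\ref{lm:risk} with $\psi=\psi_n({\bf v})$. If $k=0$ then $B_\nu\le1/n$, so fix a shape with $k\ge1$ and put $k'=\min(k,K)$.

Let $R=R_1\times\dots\times R_d$ and $j\le k'$. Consider the sections $G$ of $g$ on $R_1\times\dots\times R_j$ that arise from fixing the other coordinates at nodes of $R$. Let $e_j=e_j(R)$ be the sum of $|E(G)|$ over these sections, of which there are $O(1)$. The bound on the densities of the nodes gives
\[
\bE_Ue_j(R)\lesssim|R\cap\{d_g'\ge j\}|\big/(h_{j+1}\cdots h_d),
\]
and so
\begin{equation}\label{eq:mean}
\bE_U\sum_R|R|\,e_j(R)\lesssim v_j\,h_1\cdots h_j .
\end{equation}

The operators $D_{\nu_1},\dots,D_{\nu_j}$ annihilate constants. Each value of $D_\nu g$ on $R$ is therefore a combination, with bounded coefficients, of $O(1)$ mixed differences of these sections over boxes whose vertices are nodes. Lemma~\ref{lm:smooth} when $e_j\le h_1^j/2$, and (\ref{eq:triv}) otherwise, give
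\begin{equation}\label{eq:b}
A_R\lesssim e_j^{\beta/j}\qquad\text{for }j\le\min(k,\beta).
\end{equation}
If $k'>\beta$, then $k'=K$ and Lemma~\ref{lm:slab} applies with $m=K$ and $e_*\le e_1$. It gives
\begin{equation}\label{eq:c}
A_R\lesssim e_1w^{\beta-1}+w^{\beta-K}e_K\qquad\text{for }0<w\le h_1.
\end{equation}

We claim that a rectangle with $A_R>0$ uses as much of each volume as a pyramid of comparable height. Precisely, there are $0<w\le\ell\le h_1$ such that
\begin{equation}\label{eq:type}
A_R\lesssim\ell w^{\beta-1}\qquad\text{and}\qquad e_j\ge\ell w^{j-1}\quad\text{for all }j\le k'.
\end{equation}
Put $a=A_R/C_0$, where $C_0$ is a large constant. By (\ref{eq:triv}) and (\ref{eq:b}), $a\le h_1^\beta$ and $a\le e_j^{\beta/j}$ for $j\le\min(k,\beta)$. If $k'\le\beta$, take $\ell=w=a^{1/\beta}$. If $k'>\beta$, take
\[
\ell=\min(e_1,h_1),\qquad w=(a/\ell)^{1/(\beta-1)}.
\]
Then $w\le\ell$, because $a\le\ell^\beta$. Also $\ell\le e_1\lesssim\ell$, because $e_1\lesssim h_1$. Now (\ref{eq:c}) reads $C_0a\lesssim a+w^{\beta-K}e_K$, with a constant that does not depend on $C_0$. For large $C_0$ this forces $e_K\ge aw^{K-\beta}=\ell w^{K-1}$. The only index left is $j=2$ when $K=3$; there $\beta=2$ and $e_2\ge a=\ell w$. This proves the claim.

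Rounding $\ell$ and $w$ down to powers of two preserves (\ref{eq:type}). Call the resulting pair the \emph{type} of $R$. By (\ref{eq:mean}) and Markov's inequality, the expected total volume of the rectangles of type $(\ell,w)$ is at most a constant multiple of
\[
\min\Big\{1,\ \min_{j\le k'}\frac{v_j\,h_1\cdots h_j}{\ell w^{j-1}}\Big\}.
\]
This equals $\rho$, since for $K<j\le k$ we have $v_j=v_K$ and $h_j\ge w$. As $|R|=h_1\cdots h_k$, each type contributes $O(\psi)$ to $B_\nu$.

The rectangles with $A_R^2\le\psi$ contribute at most $\psi$ in total. For the others, (\ref{eq:type}) gives $(h_1/w)^{\beta-1}\lesssim h_1^\beta\psi^{-1/2}$. Their types thus lie in a fixed list of length $O\{\log^2(e+h_1^\beta\psi^{-1/2})\}$, and Lemma~\ref{lm:risk} applies. \done

\pf{Proof of Corollary~\ref{cor}} Put $m=s+1$. We show that $\psi_n\asymp\phi_s+v^\kappa\phi_d$ for this profile. The result then follows from the two theorems, since the stated cases are those with $m\le K$, and $\log(e+\phi_d/\psi_n)\lesssim\min\{\log(en),\log(e/v)\}$.

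Terms of (\ref{eq:psi}) with $k\le s$ are at most $\min\{h_1^{2\beta},(nh_1^s)^{-1}\}\le\phi_s$. For $k\ge m$, put
\[
H=(h_1\cdots h_m)^{1/m},\qquad\theta=\ell w^{m-1}/H^m\le1.
\]
Then $\rho\le\min(1,v/\theta)$ and $h_1\cdots h_k\ge H^d$. The ratio $\ell w^{\beta-1}/(H^\beta\theta^\gamma)$ equals $(w/\ell)^{\beta/m-1}$ if $\beta\ge m$, and $(\ell/H)^{1-\gamma}$ if $\beta<m$. In either case it is at most one. The term is therefore at most
\[
\min(1,v/\theta)\min\{H^{2\beta}\theta^{2\gamma},(nH^d)^{-1}\}\le\min(1,v/\theta)\,\theta^{2\gamma d/(2\beta+d)}\phi_d\le v^\kappa\phi_d.
\]

Conversely, setting all lengths equal to $n^{-1/(2\beta+k)}$ gives $\phi_s$ when $k=s\ge1$, and $v\phi_d$ when $k=d$; recall also that $\phi_0=1/n$. If $nv^{2\gamma}\ge1$, take $k=d$ and $h_j=h=(nv^{2\gamma})^{-1/(2\beta+d)}$. Let $\ell=w=hv^{1/m}$ if $\beta\ge m$, and let $\ell=h$, $w=hv^{1/s}$ otherwise. Then $\rho=1$ and the term equals $v^{2\gamma d/(2\beta+d)}\phi_d$. If $nv^{2\gamma}<1$, this last quantity is less than $1/n$. \done

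\pf{Proof of Theorem~\ref{th:poly}} Put $m=s+1\ge2$. Shapes with $k\le s$ have $B_\nu\lesssim\phi_s$, by (\ref{eq:triv}). If $k\ge m$, then $R_1\times\dots\times R_m$ lies in a dyadic cube of side $h_m$. Let $\theta_R$ be the sum of $|E(G)|/h_m^m$ over the sections on that cube whose other coordinates are fixed at nodes of $R$. As in (\ref{eq:mean}), $\bE_U\sum_R|R|\theta_R\lesssim v$. By Lemma~\ref{lm:match} and (\ref{eq:triv}),
\[
A_R\lesssim\min(h_1^\beta,h_m^\beta\theta_R^\chi)\le(h_1^{m-1}h_m)^{\beta/m}\theta_R^{\chi/m}\le|R|^{\beta/d}\theta_R^{\chi/m}.
\]
Hence $\min\{A_R^2,(n|R|)^{-1}\}\lesssim\theta_R^{\kappa_1}\phi_d$, where $\kappa_1=2d\chi/\{m(2\beta+d)\}\le1$. Jensen's inequality gives $B_\nu\lesssim v^{\kappa_1}\phi_d$. Apply Lemma~\ref{lm:risk} with $\psi=\phi_s+v^{\kappa_1}\phi_d$, and take $\kappa_0=\kappa_1/2$ to absorb the power of $\log(e/v)$. \done

\pf{Proof of Theorem~\ref{th:map}} Choose an odd integer $q\ge7$ with $q\asymp n^{\mu/d}$. Put $h=1/q$ and $w=h^{d+1}$, so that $nw^{2\beta}h^d\asymp1$. Divide the cube into cells of side $h$, indexed by $(i_1,\dots,i_d)\in\{1,\dots,q\}^d$. Colour a cell black if $i_2=1$ and white if $i_2=q$. Colour any other cell black if $i_1\equiv1$ and white if $i_1\equiv3$ modulo 4. The remaining cells, whose number is of order $h^{-d}$, receive arbitrary colours $\omega$. Each of these has a fixed neighbour of each colour. For every $\omega$, therefore, both colour classes are connected through faces.

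Let $g_\omega$ be $cw^\beta$ times the convolution of $\varphi_w$ with the indicator of the black set. For small $c$ it belongs to $\Sigma$. The \emph{core} of a cell is the set of its points at distance more than $w$ from its boundary. There $g_\omega$ equals $cw^\beta$ or $0$, according to the colour. Assouad's lemma provides an $\omega$ at which the risk of $\tilde g$ is $\gtrsim w^{2\beta}\asymp n^{-1+\mu}$.

Now let $g\in\cF(g_\omega)$. Its gradient vanishes on the cores, and on the segments joining the centres of adjacent cells of the same colour. So $g$ takes one value on all black cores and one value on all white cores. By Taylor expansion it is within $O(w^\beta)$ of the appropriate value on the rest of each cell, a set of total volume $O(w/h)$. The cores of each colour have probability bounded away from zero. The oracle can thus estimate the two values with squared error $O(1/n)$ by sample means, using zero for an empty sample, and assign them to whole cells. Its risk is $O(n^{-1}+w^{2\beta}w/h)=O(n^{-1})$. \done

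\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barron, A.R. (1991). Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, 561--576. Kluwer.

Bertin, K. and Lecu\'e, G. (2008). Selection of variables and dimension reduction in high-dimensional non-parametric regression. \emph{Electron. J. Stat.} {\bf 2}, 1224--1241.

Dalalyan, A., Ingster, Y. and Tsybakov, A.B. (2014). Statistical inference in compound functional models. \emph{Probab. Theory Related Fields} {\bf 158}, 513--532.

Donoho, D.L. and Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} {\bf 81}, 425--455.

Evans, L.C. and Gariepy, R.F. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.

Goldman, M. and Merlet, B. (2019). Non-convex functionals penalizing simultaneous oscillations along independent directions: rigidity estimates. arXiv:1905.07905.

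Jeong, S. and Ro\v ckov\'a, V. (2023). The art of BART: minimax optimality over nonhomogeneous smoothness in high dimension. \emph{J. Mach. Learn. Res.} {\bf 24}. arXiv:2008.06620.

Kohler, M., Krzy\.zak, A. and Langer, S. (2022). Estimation of a function of low local dimensionality by deep neural networks. \emph{IEEE Trans. Inform. Theory} {\bf 68}. arXiv:1908.11140.

Lafferty, J. and Wasserman, L. (2008). Rodeo: sparse, greedy nonparametric regression. \emph{Ann. Statist.} {\bf 36}, 28--63.

Miller, H. and Hall, P. (2010). Local polynomial regression and variable selection. arXiv:1006.3342.

Neumann, M.H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. \emph{Statist. Sinica} {\bf 10}, 399--431.

Smolyak, S.A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.} {\bf 4}, 240--243.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} {\bf 10}, 1040--1053.

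Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Xu, Z., Ghosh, S. and Tan, Y.S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

Yang, Y. and Tokdar, S.T. (2015). Minimax-optimal nonparametric regression in high dimensions. \emph{Ann. Statist.} {\bf 43}, 652--674.

Yomdin, Y. (2020). Smooth rigidity and Remez-type inequalities. arXiv:2009.13994.

\endgroup
\end{document}
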